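# Lassoing the HAR model without moments: How many lags can be searched?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lasso is known to recover the lags of the heterogeneous autoregressive (HAR) model if the innovations have a finite fourth moment and the number of candidate lags is fixed. We determine how far these assumptions can be relaxed. We consider the lasso with standardized predictors, $n$ regression rows, $p$ candidate lags and fixed positive HAR coefficients. The innovations are i.i.d. and non-degenerate, with only the logarithmic moment needed for the process to exist.

We give a necessary and sufficient condition on $p$ and the innovation law under which the lasso can be tuned to be model selection consistent for all such coefficients. One explicit data-driven penalty succeeds whenever the condition holds. The condition holds for every law if $p=o(n)$. It reduces to $p=o(n)$ for regularly varying tails of index in $(0,2)$, and to $\log p=o(n)$ for finite variance. With a suitable deterministic penalty, $\log p=o(n)$ also suffices for stationary ergodic martingale differences with finite variance.

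**Keywords:** Realized Volatility, Heterogeneous Autoregressive Model, Lasso, Model Selection, Heavy Tails

**JEL Classification:** C22, C52, C58

## 1 Introduction

Forecasts of volatility enter most decisions on risk, and the HAR model of Corsi (2009) is a standard way to obtain them from realized variance. It is a restricted autoregression of order 22. One can therefore examine it by offering many lags to the lasso of Tibshirani (1996) and asking whether the first 22 are selected. This check is informative only if the lasso would find these lags when the model is true.

Audrino and Knaus (2012, 2016) proved that it does, given a finite fourth moment and a fixed number of candidate lags. Both assumptions matter in practice. HAR residuals are non-Gaussian and conditionally heteroscedastic (Corsi, Mittnik, Pigorsch and Pigorsch 2008), and a search for long memory calls for many lags.

Several results allow the number of candidates to grow.

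- Nardi and Rinaldo (2011) treat Gaussian autoregressions with $p=O(\log n)$.
- Kock and Callot (2015) allow subexponential growth in Gaussian vector autoregressions and obtain selection consistency for the adaptive lasso.
- Medeiros and Mendes (2016), for the adaptive lasso, and Han and Tsay (2020), for the lasso, replace Gaussianity by moment and dependence conditions.
- Wong, Li and Tewari (2020) and Masini, Medeiros and Mendes (2022) bound the estimation error under sub-Weibull tails.

These are sufficient conditions, and all require at least a finite variance. Most cover growing active sets and multivariate models, which we do not. Work on lag selection under heavier tails, such as Sang and Sun (2015), replaces the least squares loss.

Normalization is known to weaken tail assumptions for the lasso; see Belloni, Chen, Chernozhukov and Hansen (2012) and Voltarelli and Oliveira (2026). The quantity that governs our problem is a maximal spurious correlation. Such maxima were studied for independent observations by Shao and Zhou (2014) and Fan, Shao and Zhou (2018). Here the response and all predictors are windows of a single series, and they may overlap.

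The contribution of this paper is an exact boundary for the HAR model with i.i.d. innovations and fixed coefficients. Inside the boundary, a penalty computed from the data gives consistency. Outside it, there are HAR models for which the entire lasso path misses the true signs with non-vanishing probability. To our knowledge, neither this characterization nor consistency for $p=o(n)$ under arbitrary tails was known.

Section 2 sets out the model and the main theorem. Section 3 applies it to classes of innovations and treats conditional heteroscedasticity. Section 4 concludes, and the proofs are in the appendices.

## 2 Theoretical Foundation

### 2.1 The HAR Model

Let $x_t$ denote log realized variance. We consider

$$x_t=c+\sum_{j=1}^q\phi_jx_{t-j}+\epsilon_t,\qquad \phi_1,\dots,\phi_q>0,\qquad \beta:=\sum_{j=1}^q\phi_j<1, \tag{1}$$

and call such a vector $\phi$ *admissible*. The order $q$ and the coefficients are fixed. The causal HAR model with positive daily, weekly and monthly coefficients is the case $q=22$ and

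$$\phi_j=\beta^{(d)}1\{j=1\}+\tfrac15\beta^{(w)}1\{j\le5\}+\tfrac1{22}\beta^{(m)} .$$

Define $\psi_i$ by $\sum_{i\ge0}\psi_iz^i=(1-\sum_j\phi_jz^j)^{-1}$, with $\psi_i=0$ for $i<0$. These weights are non-negative and decay geometrically. Moreover $\psi_0=1$ and $\Psi:=\sum_i\psi_i=1/(1-\beta)$. We work with the causal solution $x_t=c\Psi+\sum_i\psi_i\epsilon_{t-i}$.

**Assumption A.** The $\epsilon_t$ are i.i.d., not almost surely constant, and $\mathrm E\log(1+|\epsilon_0|)<\infty$.

By the Borel–Cantelli lemma, the logarithmic moment is necessary and sufficient for the series defining $x_t$ to converge. No mean, symmetry or density is assumed.

### 2.2 The lasso as model selection device

We observe $x_{1-p},\dots,x_n$, where $p=p_n\ge q$. Let $H$ be the centering matrix and put

$$\mathbf x_k=H(x_{1-k},\dots,x_{n-k})',\qquad \mathbf e_k=H(\epsilon_{1-k},\dots,\epsilon_{n-k})',\qquad w_k=\|\mathbf x_k\|.$$

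The lasso with an unpenalized intercept and standardized variables minimizes

$$\frac12\Big\|\mathbf x_0-\sum_{k=1}^pb_k\mathbf x_k\Big\|^2+\lambda w_0\sum_{k=1}^pw_k|b_k| . \tag{2}$$

A column with $w_k=0$ is dropped, that is, $b_k=0$.

**Definition 1.** A vector $b$ has the *correct signs* if $b_k>0$ for $k\le q$ and $b_k=0$ for $k>q$. The lasso is *model selection consistent* for a penalty sequence if, with probability tending to one, (2) has a unique minimizer and this minimizer has the correct signs. We write $\mathcal R_n$ for the event that some minimizer, for some $\lambda\ge0$, has the correct signs.

If $\mathrm P(\mathcal R_n)\not\to1$, no tuning rule is consistent, even one that knows the true model. Our point of departure is the following result.

**Theorem 1** (Audrino and Knaus 2012, Theorem 2). *In the causal HAR model with positive coefficients, a finite fourth moment and fixed $p$, the suitably tuned lasso is model selection consistent.*

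### 2.3 Lassoing the HAR model

For a vector $v$, let $\|v\|_{(m)}$ be the Euclidean norm of its $m$ entries of largest modulus, or of all entries if there are fewer. These entries carry the share

$$\mathrm{sh}_m(v)=\|v\|_{(m)}^2/\|v\|^2,\qquad \mathrm{sh}_m(0):=1 .$$

The function $\ell(y)=y\log(en/y)$ is increasing on $(0,n]$. Let $m=m_n$ be the smallest integer in $[1,n]$ with $\ell(m)\ge\log p$, and let $m=n$ if there is none. Roughly, a search over $p$ lags can match the positions of $m$ outliers by chance. Define

$$\eta_n=\mathrm E\,\mathrm{sh}_m(\mathbf e_0),\qquad \Delta_n=\min\{p/n,\ \eta_n\}. \tag{3}$$

These numbers depend only on $n$, $p$ and the innovation law. For an empirical counterpart, let $h=\min\{p,n\}$ and put

$$\hat\eta_n=\mathrm{sh}_m\big(H(x_{1-h},\dots,x_n)'\big),\qquad \hat\lambda_n=\min\{p/n,\ \hat\eta_n\}^{1/3}. \tag{4}$$

**Theorem 2.** *Let Assumption A hold.*

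*(i) If $\Delta_n\to0$, then for every admissible $\phi$ the lasso with penalty $\hat\lambda_n$ is model selection consistent. So is the lasso with any deterministic $\lambda_n\to0$ such that*

$$\lambda_n^2\big/\min\{p/n,\ \eta_n\log(e/\eta_n)\}\to\infty .$$

*(ii) If $\Delta_n\not\to0$, there is a $\kappa>0$, not depending on $\phi$, such that $\liminf_n\mathrm P(\mathcal R_n)\le1-\kappa$ for every admissible $\phi$ with $\phi_q<\kappa(1-\beta)^2$.*

*(iii) If $\mathrm P(|\epsilon_0|>y)$ is regularly varying with index $-\alpha$, $0<\alpha<2$, and $p/n\not\to0$, then $\liminf_n\mathrm P(\mathcal R_n)<1$ for every admissible $\phi$.*

Part (ii) applies to any daily and weekly coefficients once the monthly coefficient is small enough. Hence **the lasso can be tuned to be consistent for all HAR coefficients if and only if $\Delta_n\to0$**, and in that case (4) is such a tuning.

For fixed $p$, part (i) allows any $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$. It thus contains Theorem 1 for i.i.d. innovations and removes the fourth moment. The proof is in Appendix A.

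## 3 Application to Classes of Innovations

### 3.1 Independent innovations

**Corollary 1.** *Let Assumption A hold.*

*(a) For every law, $p=o(n)$ implies $\Delta_n\to0$.*

*(b) If the variance is finite, $\Delta_n\to0$ if and only if $\log p=o(n)$. If it is infinite, some sequence with $\log p=o(n)$ has $\Delta_n\to1$.*

*(c) If $n/C\le p\le n^C$ for a constant $C$, then $\Delta_n\to0$ if and only if $\epsilon_0$ is in the domain of attraction of the normal law.*

*(d) If $\mathrm P(|\epsilon_0|>y)\sim Cy^{-2}$ with $C>0$, then $\Delta_n\to0$ if and only if $\log(1+\log p)=o(\log n)$.*

*(e) If the tail is regularly varying with index $-\alpha$, $0<\alpha<2$, then $\Delta_n\to0$ if and only if $p=o(n)$.*

The proof is in Appendix B. For Student innovations it gives the following picture.

| Degrees of freedom | Consistency for all HAR coefficients is attainable exactly when |
|---|---|
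| less than 2 | $p=o(n)$ |
| equal to 2 | $\log(1+\log p)=o(\log n)$ |
| more than 2 | $\log p=o(n)$ |

The observed series has length $T=n+p$. Thus any vanishing fraction of the series may be offered as lags, whatever the tails. With finite variance almost all of it may be offered, provided the number of remaining rows is of larger order than $\log T$.

### 3.2 Conditionally heteroscedastic innovations

Under finite variance, the sufficient condition does not need independence. The next result covers, for instance, stationary GARCH innovations with an infinite fourth moment.

**Theorem 3.** *Let $(\epsilon_t)$ be a strictly stationary, ergodic martingale difference sequence with $0<\mathrm E\epsilon_0^2<\infty$, and let $\log p=o(n)$. For every admissible $\phi$ there is a $\lambda_0>0$ such that the lasso is model selection consistent for each constant $\lambda\in(0,\lambda_0]$. Hence it is also consistent for some deterministic sequence $\lambda_n\to0$.*

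The proof is in Appendix C. By Corollary 1(b), the growth condition cannot be weakened over this class.

## 4 Conclusions and Further Research

Under i.i.d. innovations and with $p=o(n)$, heavy tails alone cannot prevent a suitably tuned lasso from finding the HAR lags asymptotically. For longer searches, what matters is the share of the sum of squares carried by the largest innovations.

The results are asymptotic and keep the coefficients fixed. They make no finite-sample claim for small monthly coefficients or for $\beta$ near one. We have not treated a growing order $q$, nor the penalty (4) under dependent innovations.

## References

Audrino, F. and Knaus, S. D. (2012), Lassoing the HAR model: A model selection perspective on realized volatility dynamics, Discussion Paper 2012-24, University of St. Gallen. Published (2016) in *Econometric Reviews* 35, 1485–1521.

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012), Sparse models and methods for optimal instruments with an application to eminent domain, *Econometrica* 80.

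Corsi, F. (2009), A simple approximate long-memory model of realized volatility, *Journal of Financial Econometrics* 7.

Corsi, F., Mittnik, S., Pigorsch, C. and Pigorsch, U. (2008), The volatility of realized volatility, *Econometric Reviews* 27.

Dufour, J.-M. and Roy, R. (1985), Some robust exact results on sample autocorrelations and tests of randomness, *Journal of Econometrics* 29.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018), Are discoveries spurious? Distributions of maximum spurious correlations and their applications, *Annals of Statistics* 46.

Han, Y. and Tsay, R. S. (2020), High-dimensional linear regression for dependent data with applications to nowcasting, *Statistica Sinica* 30.

Joag-Dev, K. and Proschan, F. (1983), Negative association of random variables with applications, *Annals of Statistics* 11.

Kearns, M. and Saul, L. (1998), Large deviation methods for approximate probabilistic inference, *Uncertainty in Artificial Intelligence* 14.

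Kock, A. B. and Callot, L. (2015), Oracle inequalities for high dimensional vector autoregressions, *Journal of Econometrics* 186.

Masini, R. P., Medeiros, M. C. and Mendes, E. F. (2022), Regularized estimation of high-dimensional vector autoregressions with weakly dependent innovations, *Journal of Time Series Analysis* 43.

Medeiros, M. C. and Mendes, E. F. (2016), $\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors, *Journal of Econometrics* 191.

Moran, P. A. P. (1948), Some theorems on time series II, *Biometrika* 35.

Nardi, Y. and Rinaldo, A. (2011), Autoregressive process modeling via the lasso procedure, *Journal of Multivariate Analysis* 102.

O'Brien, G. L. (1980), A limit theorem for sample maxima and heavy branches in Galton–Watson trees, *Journal of Applied Probability* 17.

Sang, H. and Sun, Y. (2015), Simultaneous sparse model selection and coefficient estimation for heavy-tailed autoregressive processes, *Statistics* 49.

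Shao, Q.-M. and Zhou, W.-X. (2014), Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices, *Annals of Probability* 42.

Tibshirani, R. (1996), Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society B* 58.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Voltarelli, L. and Oliveira, R. I. (2026), Debiasing the lasso under weaker tail assumptions, arXiv:2608.04800.

Wainwright, M. J. (2009), Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso), *IEEE Transactions on Information Theory* 55.

Wong, K. C., Li, Z. and Tewari, A. (2020), Lasso guarantees for $\beta$-mixing heavy-tailed time series, *Annals of Statistics* 48.

Zhao, P. and Yu, B. (2006), On model selection consistency of lasso, *Journal of Machine Learning Research* 7.

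## A Proof of Theorem 2

The argument has three parts. Lemmas 1 and 2 reduce sign recovery to the size of

$$M_n=\max_{1\le k\le p}\frac{|\langle\mathbf e_0,\mathbf x_k\rangle|}{\|\mathbf e_0\|\,w_k}\qquad(0/0:=0).$$

Lemmas 3 to 5 bound $M_n$ from above, and Lemmas 6 and 7 bound it from below. We then assemble the theorem.

A shift of $x_t$ does not affect (2) or (4), so we take $c=0$. "W.h.p." means with probability tending to one. Limits of random variables are in probability, and $[a,b]$ denotes an interval of integers when used for time indices. We repeatedly use

$$\mathbf e_k=\mathbf x_k-\sum_{j=1}^q\phi_j\mathbf x_{k+j}. \tag{5}$$

Also, if $y_t=\sum_j\phi_jy_{t-j}+v_t$ for $t>t_0$, then

$$y_t=\sum_{s>t_0}\psi_{t-s}v_s+\rho_t,\qquad \sum_{t>t_0-q}\rho_t^2\le C\max_{0\le j<q}y_{t_0-j}^2 . \tag{6}$$

Indeed, $\rho$ solves the homogeneous recursion, so its maximum over $q$ consecutive times shrinks by a factor $\beta$ every $q$ steps.

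### A.1 Reduction to a maximal correlation

Let $\gamma(k)=\sum_i\psi_i\psi_{i+|k|}$, so that $1\le\gamma(0)\le\Psi^2$. Put $\Gamma=(\gamma(i-j))_{i,j\le q}$, $a=\Gamma^{-1}\mathbf 1$ and $g(k)=\sum_{j\le q}\gamma(k-j)a_j$. The first claim below is the irrepresentable condition of Zhao and Yu (2006), which Audrino and Knaus established for the HAR model.

**Lemma 1.** *We have $0\le g(k)\le\beta$ for $k>q$. Moreover, $\mathbf 1'a\le4q$ and $a_q=(1-\beta)(1+\phi_q)$.*

*Proof.* By definition $g=1$ on $[1,q]$. The Yule–Walker equations give $g(k)=\sum_i\phi_ig(k-i)$ for $k>q$, so the first claim follows by induction. Since $|1-\sum_j\phi_jz^j|\le2$ on the unit circle, the eigenvalues of $\Gamma$ are at least $1/4$. This gives the second claim.

The autocovariance matrix of size $q+1$ maps $f=(1,-\phi_1,\dots,-\phi_q)'$ to the first unit vector, and the reversed vector $\tilde f$ to the last one. The final entry of $f+\phi_q\tilde f$ is zero, so its other entries form the first column of $\Gamma^{-1}$. They sum to $(1-\beta)(1+\phi_q)$. This is $a_1$, and $a_1=a_q$ by symmetry. □

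The next lemma uses the primal-dual construction of Wainwright (2009). Let $d_n$ be the minimum of $\|\mathbf x_0/w_0\pm\mathbf x_k/w_k\|$ over both signs and all $1\le k\le p$ with $w_k>0$.

**Lemma 2.** *Suppose that $(\epsilon_t)$ is strictly stationary, that $\mathbf e_0\ne0$ w.h.p., and that*

$$\langle\mathbf x_j,\mathbf x_k\rangle/\|\mathbf e_0\|^2\to\gamma(j-k)\quad\text{for all fixed }j,k\ge0. \tag{7}$$

*(a) If $M_n\to0$, there are constants $C,\lambda_0>0$ such that w.h.p., for all $\lambda\in(CM_n,\lambda_0]$, the minimizer of (2) is unique and has the correct signs.*

*(b) On $\mathcal R_n$ we have $M_n\le3\sqrt q\,\phi_q/(1-\beta)+o_P(1)$ and $d_n\ge(1-\beta)^3-o_P(1)$.*

*Proof.* Rescale so that $\|\mathbf e_0\|=1$. By (5) and (7), inner products among finitely many $\mathbf x_j$ and $\mathbf e_k$ converge to the corresponding covariances in model (1) with unit-variance white noise.

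Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_q)$, $G=\mathbf X'\mathbf X$ and $\mathbf w=(w_1,\dots,w_q)'$. Then $G\to\Gamma$, $\mathbf X'\mathbf e_0\to0$ and $\mathbf w\to\sqrt{\gamma(0)}\,\mathbf 1$. Let $\Pi$ be the projection onto the columns of $\mathbf X$, and put $\mathbf y=\mathbf XG^{-1}\mathbf w$.

By the optimality conditions, a minimizer with the correct signs has active part and residual

$$b=\phi+G^{-1}\mathbf X'\mathbf e_0-\lambda w_0G^{-1}\mathbf w,\qquad R=\mathbf e_0-\Pi\mathbf e_0+\lambda w_0\mathbf y, \tag{8}$$

and satisfies

$$|\langle R,\mathbf x_k\rangle|\le\lambda w_0w_k\qquad(1\le k\le p). \tag{9}$$

Conversely, suppose that $b>0$ in (8) and that (9) is strict for all retained $k>q$. Then $(b,0)$ is a minimizer. It is unique, because all minimizers have the same residual and $G$ is invertible.

(a) We first show that

$$\max_{q<k\le p}|\langle\mathbf y,\mathbf x_k\rangle|/w_k\le\beta+o_P(1). \tag{10}$$

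For fixed $k>q$, we have $\langle\mathbf y,\mathbf x_k\rangle/w_k\to g(k)\in[0,\beta]$. Now fix $L$. For $j\le q$,

$$\Big\|\mathbf x_j-\sum_{i<L}\psi_i\mathbf e_{j+i}\Big\|\to\tau_L:=\Big(\sum_{i\ge L}\psi_i^2\Big)^{1/2}.$$

By stationarity, the maximal absolute correlation of $\mathbf e_{j+i}$ with the $\mathbf x_k$, $j+i<k\le p$, is stochastically at most $M_n$. Hence $|\langle\mathbf x_j,\mathbf x_k\rangle|/w_k\le\tau_L+o_P(1)$ uniformly in $q+L<k\le p$. Choosing $L$ with $\sqrt{\gamma(0)}\|a\|_1\tau_L\le\beta$ proves (10).

W.h.p. $\|\Pi\mathbf e_0\|\le C'M_n$ for a constant $C'$. Therefore, w.h.p. and for all $k>q$ and $\lambda\ge0$,

$$|\langle R,\mathbf x_k\rangle|/w_k\le(1+C')M_n+\lambda w_0(1+\beta)/2 .$$

This is less than $\lambda w_0$ when $\lambda>CM_n$, for a suitable $C$. By (8), w.h.p. $b>0$ for all $\lambda$ up to a small constant $\lambda_0$.

(b) Put $\mu=\lambda\gamma(0)$. Positivity of $b_q$ and Lemma 1 give

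$$\mu\le\phi_q/(1-\beta)+o_P(1).$$

Consequently $R=\mathbf e_0+\mu\mathbf Xa+o_P(1)$ in norm, where $\|\mathbf Xa\|^2\to\mathbf 1'a\le4q$. All remainders are uniform over the penalties in question. By (9),

$$M_n\le\lambda w_0+\|R-\mathbf e_0\|\le(1+2\sqrt q)\mu+o_P(1),$$

which proves the first bound.

Comparison with the zero vector in (2) gives $\|R\|\le w_0$. Thus (9) implies $\langle R,\mathbf x_0\rangle\le(\lambda+d_n)w_0^2$. Since $\mathbf X'\mathbf x_0\to\Gamma\phi$, the left side equals $1+\mu\beta+o_P(1)$. Hence

$$d_n\gamma(0)\ge1-\mu(1-\beta)-o_P(1)\ge1-\phi_q-o_P(1).$$

The second bound follows from $\phi_q\le\beta$ and $\gamma(0)\le(1-\beta)^{-2}$. □

### A.2 The upper bound

Assumption A is in force for the rest of Appendix A. For a finite set $A$ of times, let $V(A)=\sum_{t\in A}(\epsilon_t-\bar\epsilon_A)^2$, where $\bar\epsilon_A$ is the mean over $A$. This quantity increases with $A$.

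For any sequence $1\le h\le n$, put $I=[1-h,n]$, $N=n+h$ and $V=V(I)$. We have $V\ge\frac12\sum_{i\le n/2}(\epsilon_{2i}-\epsilon_{2i-1})^2$. By the law of large numbers, $V/n$ therefore exceeds a positive constant w.h.p. Define

$$u_t=\frac{\epsilon_t-\bar\epsilon_I}{\sqrt V}1\{t\in I\},\qquad z_t=\sum_i\psi_iu_{t-i},\qquad \mathbf u_k=(u_{1-k},\dots,u_{n-k})',$$

with $u=0$ if $V=0$. Given its unordered values, $(u_t)_{t\in I}$ is uniformly permuted. The moment calculation below goes back to Moran (1948) and Dufour and Roy (1985).

**Lemma 3.** *For deterministic $A\subset I$ and distinct $j,k\ge0$,*

$$\mathrm E\Big(\sum_{t\in A}u_t\Big)^2\le1,\qquad \mathrm E\langle\mathbf u_j,\mathbf u_k\rangle^2\le C/n. \tag{11}$$

*Moreover,*

$$(x_t-\bar x_I)/\sqrt V=z_t+r_t\quad(t\in I),\qquad \|r\|=O_P(n^{-1/2}), \tag{12}$$

*and (7) holds.*

*Proof.* Condition on the unordered values, with $V>0$. Then $\sum u_t=0$, $\sum u_t^2=1$ and $F:=\sum u_t^4\le1$. Thus $\mathrm Eu_t^2=1/N$ and $\mathrm Eu_su_t<0$ for $s\neq t$, which gives the first bound. With $N^{(i)}$ the falling factorial and distinct indices,

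$$\mathrm Eu_s^2u_t^2=\frac{1-F}{N^{(2)}},\qquad \mathrm Eu_s^2u_tu_{t'}=\frac{2F-1}{N^{(3)}},\qquad \mathrm Eu_su_{s'}u_tu_{t'}=\frac{3-6F}{N^{(4)}}.$$

The inner product in (11) sums over at most $n$ distinct pairs, each of which meets at most two others. Its second moment is therefore at most $n/N^{(2)}+2n/N^{(3)}+3n^2/N^{(4)}\le C/n$.

Next, $y_t=(x_t-\Psi\bar\epsilon_I)/\sqrt V$ satisfies the autoregression with input $u_t$ on $I$. Its $q$ initial values are $O_P(n^{-1/2})$, by stationarity of $x_t$ and because $\bar\epsilon_I/\sqrt V=\epsilon_1/\sqrt V-u_1$. By (6), $\|y-z\|=O_P(n^{-1/2})$ on $I$. By (11), $\sum_{t\in I}z_t$ has $L^2$ norm at most $\Psi$. Centering $z$ thus changes it by $O_P(n^{-1/2})$ in norm, and (12) follows.

For (7), take a fixed $h\ge\max\{j,k,1\}$. Then $\mathbf e_0/\sqrt V=H\mathbf u_0$ and $\mathbf x_j/\sqrt V=\sum_i\psi_iH\mathbf u_{j+i}+o_P(1)$. For each fixed $i$ we have $\|\mathbf u_i\|\le1$ and $\mathrm E\|\mathbf u_i\|^2\to1$. Together with (11), this gives $\langle H\mathbf u_i,H\mathbf u_{i'}\rangle\to1\{i=i'\}$. Summability of the $\psi_i$ yields (7). □

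The following inequality uses a logarithmic gain for bounded variables of small variance, familiar from Kearns and Saul (1998).

**Lemma 4.** *Let $n/2\le d\le2n$, $1\le m\le n$ and $m/(2n)\le\xi\le1$. Let $f,v\in\mathbb R^d$ have norm at most one, with $\|f\|_{(m)}^2\le\xi$. For a uniform permutation $\pi$ and an absolute constant $C_1$,*

$$\mathrm P\Big(\Big|\sum_tv_t(f_{\pi(t)}-\bar f)\Big|>C_1\sqrt{\xi\log(e/\xi)}\Big)\le2e^{-3\ell(m)} .$$

*Proof.* Split $f=f'+f''$, where $f'$ contains the $m$ entries of largest modulus. By Cauchy–Schwarz, $f'$ contributes at most $\sqrt\xi$. The remaining entries satisfy $(f''_i)^2\le\xi/m$. Put

$$X=d\xi/m\ge1/4,\qquad K^2=\frac{\xi}{m\log(1+X)} .$$

Convexity gives $\exp((f''_i)^2/K^2)\le1+d(f''_i)^2$, so $\mathrm E\exp((f''_{\pi(t)})^2/K^2)\le2$. This implies that $Y_t=f''_{\pi(t)}-\bar f''$ satisfies $\mathrm Ee^{\theta Y_t}\le e^{C_0\theta^2K^2}$ for all real $\theta$, with $C_0$ absolute (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8).

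The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan 1983). In particular, $\mathrm E\prod_tg_t(Y_t)\le\prod_t\mathrm Eg_t(Y_t)$ for non-negative functions that are all increasing or all decreasing. Apply this separately to the positive and the negative $v_t$, and combine by Cauchy–Schwarz. We obtain $\mathrm Ee^{\theta\sum v_tY_t}\le e^{2C_0\theta^2K^2}$, and hence

$$\mathrm P\Big(\Big|\sum_tv_tY_t\Big|>\sqrt{24C_0K^2\ell(m)}\Big)\le2e^{-3\ell(m)} .$$

Finally, $en/m\le2eX/\xi\le(e/\xi)(1+X)^2$ and $\log(1+X)>1/5$. Therefore $K^2\ell(m)\le7\xi\log(e/\xi)$. □

Now take $h=\min\{p,n\}$ and $m=m_n$. Put $\xi=\mathrm{sh}_m((u_t)_{t\in I})$, so that $\xi\ge m/(2n)$.

**Lemma 5.** *We have $\mathrm E\xi\le16\eta_n$, and both $\xi/\hat\eta_n$ and $\hat\eta_n/\xi$ are $O_P(1)$. If $\Delta_n\to0$, then*

$$M_n=O_P\Big(\min\big\{\sqrt{p/n},\ \sqrt{\xi\log(e/\xi)}\big\}\Big).$$

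*Proof. Step 1: the shares.* The windows of $\mathbf e_0$ and $\mathbf e_h$ cover $I$. On each of them, the mean of $u$ is at most $n^{-1/2}$ in modulus. Since $\mathrm{sh}_m\ge m/n$ for vectors of length $n$,

$$\sqrt\xi\le2\sqrt{\mathrm{sh}_m(\mathbf e_0)}+2\sqrt{\mathrm{sh}_m(\mathbf e_h)} .$$

Thus $\mathrm E\xi\le16\eta_n$.

On $I$ we have $z_t=\sum_i\psi_iu_{t-i}$ and $u_t=z_t-\sum_j\phi_jz_{t-j}$. The triangle inequality gives $\frac12\|u\|_{(k)}\le\|z\|_{(k)}\le\Psi\|u\|_{(k)}$ for all $k\le N$. By (12), $\hat\eta_n=\mathrm{sh}_m(z+r)$. Since $\|r\|=O_P(n^{-1/2})$ and $\xi,\hat\eta_n\ge1/(2n)$, both ratios are $O_P(1)$.

*Step 2: the denominators.* We claim that w.h.p.

$$\|\mathbf e_0\|^2\ge V/5,\qquad \min_{k\le h}w_k^2\ge V/20. \tag{13}$$

Let $J_k=[q+1-k,n-k]$. On $J_k$, the innovations are, up to a constant, the autoregressive filter applied to the entries of $\mathbf x_k$. Hence $V(J_k)\le4w_k^2$, while $V(J_0)\le\|\mathbf e_0\|^2$. It suffices to show that $V(J_k)\ge V/5$ for all $0\le k\le h$, w.h.p.

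For deterministic $A\subset I$ with $|A|\to\infty$, (11) gives $V(A)/V=\sum_Au_t^2+o_P(1)$. Passing to subsequences, we may assume that $p/n\to0$ or that $\eta_n\to0$.

If $p/n\to0$, all $J_k$ contain $A=[q+1,n-h]$. The sum $\sum_Au_t^2$ is at most one and its mean tends to one, so $V(A)/V\to1$.

If $\eta_n\to0$, then $J_k$ contains $[q+1,\lfloor n/2\rfloor]$ when $k\le n/2$, and it contains $[q+1-\lceil n/2\rceil,0]$ otherwise. For either set, $\sum_Au_t^2$ has conditional mean $|A|/N\ge1/4-o(1)$ and conditional variance at most $\sum u_t^4\le\xi\to0$. This proves (13).

*Step 3: lags $k\le h$.* Put $Q_k=\langle\mathbf u_0,\mathbf u_k\rangle$, which vanishes for $k\ge N$. By (11) and (12), uniformly in $1\le k\le h$,

$$\langle\mathbf e_0,\mathbf x_k\rangle/V=\sum_i\psi_iQ_{k+i}+O_P(n^{-1/2}). \tag{14}$$

Each sum on the right has second moment at most $C\Psi^2/n$. Their maximum is therefore $O_P(\sqrt{h/n})$.

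For a second bound, put $\omega=C_1\sqrt{\xi\log(e/\xi)}$ and fix $1\le k<N$. Split the times $t\in[1,n]$ with $t-k\in I$ into two classes according to the parity of $\lfloor t/k\rfloor$. Each class $B$ is disjoint from $A=B-k$.

Condition on the unordered values of $u$ and on $(u_t)_{t\in A}$. The other $d=N-|A|\ge N/2$ values are uniformly permuted, with mean $-\sum_Au_t/d$. Lemma 4 with weights $u_{t-k}1\{t\in B\}$ gives

$$\Big|\sum_{t\in B}u_{t-k}u_t\Big|\le\omega+\Big(\sum_Au_t\Big)^2\Big/d$$

outside an event of probability $2e^{-3\ell(m)}$.

Apply Lemma 4 once more, now to the whole block with weights $N^{-1/2}1\{t\in A\}$. It gives $|\sum_Au_t|\le\sqrt N\omega$ with the same exceptional probability. As $|\sum_Au_t|\le\sqrt N$ always holds, the last term in the display is at most $2\omega$. Adding the two classes,

$$\mathrm P(|Q_k|>6\omega,\ V>0)\le8e^{-3\ell(m)} .$$

Since $\ell(m)\ge\log(en)$, w.h.p. $\max_{k\ge1}|Q_k|\le6\omega$. Thus (14) is also $O_P(\omega)$ uniformly in $k$. With (13), both bounds pass to the correlations.

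*Step 4: lags $k>h$.* These occur only if $p>n$, where the bound $\sqrt{p/n}$ is trivial. For large $n$ we then have $\eta_n=\Delta_n<1$. Hence $m<n$ and $\ell(m)\ge\log p$.

Condition on $(\epsilon_t)_{t\le0}$ and on the unordered values of $\epsilon_1,\dots,\epsilon_n$. This fixes $V$, $\xi$ and all $\mathbf x_k$ with $k>n$, while $\mathbf u_0$ is uniformly permuted. Lemma 4 and a union bound give $|\langle\mathbf e_0,\mathbf x_k\rangle|\le\omega\sqrt Vw_k$ for all these $k$, outside an event of probability $2pe^{-3\ell(m)}\to0$. Now use (13). □

### A.3 The lower bound

Write $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)'$ and let $\bar\epsilon$ be its mean.

**Lemma 6.** *If the variance is finite and $k_n=o(n)$, then $\mathrm{sh}_{k_n}(\mathbf e_0)\to0$. If it is infinite, then $\max_k|\mathrm{sh}_k(\mathbf e_0)-\mathrm{sh}_k(\boldsymbol\epsilon)|\to0$.*

*Proof.* For every $K>0$,

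$$\|\mathbf e_0\|_{(k)}\le\sqrt k(K+|\bar\epsilon|)+\Big(\sum_{t=1}^n\epsilon_t^21\{|\epsilon_t|>K\}\Big)^{1/2},$$

$$\sqrt n|\bar\epsilon|\le K\sqrt n+\Big(\frac1n\sum_{t=1}^n1\{|\epsilon_t|>K\}\Big)^{1/2}\|\boldsymbol\epsilon\| .$$

Let $n\to\infty$ and then $K\to\infty$. The first inequality gives the first claim. With infinite variance, $\|\boldsymbol\epsilon\|^2/n\to\infty$, so the second gives $\|\mathbf e_0-\boldsymbol\epsilon\|=o_P(\|\boldsymbol\epsilon\|)$. This implies the second claim. □

**Lemma 7.** *If $\Delta_n\ge\delta>0$ infinitely often, there is a $\kappa_0>0$, depending only on $\delta$, such that*

$$\limsup_n\mathrm P\big(M_n\ge\kappa_0(1-\beta)\big)\ge\kappa_0 .$$

*Proof.* We work along a subsequence with $p\ge\delta n$ and $\eta_n\ge\delta$, on which one of the two cases below holds throughout. By (5), for $1\le k\le p-q$,

$$|\langle\mathbf e_0,\mathbf e_k\rangle|\le2M_n\|\mathbf e_0\|\max_{0\le j\le q}w_{k+j}. \tag{15}$$

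*Case 1: $m\ge21$.* We look for an earlier window whose largest entries resemble those of the present one. Put $m'=\lfloor(m-1)/20\rfloor$, so that $m\le40m'$.

The unit sphere of $\mathbb R^{m'}$ has a $1/2$-net with at most $5^{m'}$ points (Vershynin 2018, Corollary 4.2.13). Take such a net on each set of $m'$ coordinates of $\mathbb R^n$, and let $\mathcal N$ be their union. Since $m-1\le\ell(m-1)<\log p$,

$$\log|\mathcal N|\le m'\log\frac{5en}{m'}\le\frac{1+\log100}{20}\,\ell(m-1)\le\frac13\log p .$$

The vectors $U_j=\mathbf e_{jn}/\|\mathbf e_{jn}\|$, $j\ge0$, are i.i.d., where $U_j=0$ if $\mathbf e_{jn}=0$. Let $W_j\in\mathcal N$ maximize the inner product with $U_j$, with ties broken in a fixed order. Then $\langle U_j,W_j\rangle\ge\frac12\|U_j\|_{(m')}$.

Let $J$ be the first $j\ge1$ with $W_j=W_0$. Writing $\pi_v=\mathrm P(W_0=v)$, we have

$$\mathrm P(J>K)=\sum_{v\in\mathcal N}\pi_v(1-\pi_v)^K\le|\mathcal N|/K .$$

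As $p\ge e^{\ell(20)}=(en/20)^{20}$, it follows that $Jn\le p-q$ w.h.p.

Given $W_0$, the innovation windows numbered $0$ and $J$ are independent and identically distributed. Therefore

$$\mathrm E\langle U_0,U_J\rangle=\mathrm E\|\mathrm E(U_0\mid W_0)\|^2\ge(\mathrm E\langle U_0,W_0\rangle)^2\ge\tfrac14\big(\mathrm E\|U_0\|_{(m')}^2\big)^2\ge(\delta/80)^2-o(1).$$

With $\delta_0=\delta^2/20000$, this gives $\mathrm P(\langle U_0,U_J\rangle\ge\delta_0)\ge\delta_0$ for large $n$.

Window $J$ has the same law as window $0$. Since $J$ is a stopping time in reversed time, the innovations preceding window $J$ are i.i.d. with the original law and independent of that window. Hence $(\epsilon_{t-Jn})_{t\le n}$ has the law of $(\epsilon_t)_{t\le n}$, and (7) yields

$$\max_{0\le j\le q}w_{Jn+j}/\|\mathbf e_{Jn}\|\to\sqrt{\gamma(0)}\le\Psi .$$

By (15), $M_n\ge\delta_0(1-\beta)/3$ with probability at least $\delta_0-o(1)$.

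*Case 2: $m\le20$.* Here $p$ may be a small multiple of $n$, so that no disjoint window is available. We align two single outliers instead.

We have $\mathrm E\,\mathrm{sh}_1(\mathbf e_0)\ge\delta/20$. By Lemma 6 the variance is infinite, and for large $n$

$$\mathrm P(\mathrm{sh}_1(\boldsymbol\epsilon)\ge\delta_1)\ge\delta_1,\qquad \delta_1=\delta/50 .$$

Let $\nu=\lfloor\delta n/3\rfloor$ and $D_j=[(j-1)\nu+1,j\nu]$ for $j=-1,0,1$. Let $Y_j$ and $B_j$ be the maximum and the sum of $\epsilon_t^2$ over $D_j$. Put

$$B=\sum_{t=\nu+1}^n\epsilon_t^2,\qquad \Sigma=\sum_{t=1-2\nu}^n\epsilon_t^2,\qquad \mathcal E_j=\{Y_j\ge\delta_1(B_j+B)\}.$$

By exchangeability, $\mathrm P(\mathcal E_1)\ge\delta_1\nu/n\ge\delta_2:=\delta_1\delta/4$ for large $n$. Given $B$, the three blocks are i.i.d. By symmetry and Jensen's inequality, the event

$$\mathcal E=\mathcal E_{-1}\cap\mathcal E_0\cap\mathcal E_1\cap\{Y_0=\max_jY_j\}$$

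has probability at least $\delta_2^3/3$. On $\mathcal E$,

$$\Sigma\le3Y_0/\delta_1,\qquad \|\mathbf e_0\|^2\le\|\boldsymbol\epsilon\|^2\le Y_1/\delta_1. \tag{16}$$

Let $t^*\in D_1$ and $s^*\in D_0$ be positions at which $Y_1$ and $Y_0$ are attained, with ties broken uniformly at random. Put $k=t^*-s^*\in[1,2\nu-1]$. Draw $s'$ uniformly from $D_0$, independently of everything else, and exchange $\epsilon_{s^*}$ and $\epsilon_{s'}$. This preserves the law of the innovation sequence and leaves $\mathbf e_0$ and $\Sigma$ unchanged.

Let $e(t)$ be the $t$-th entry of $\mathbf e_0$, with $e(t)=0$ outside $[1,n]$. Since $\langle\mathbf e_0,\mathbf e_k\rangle=\sum_se(s+k)\epsilon_s$, the exchange changes this inner product by

$$\pm(\epsilon_{s^*}-\epsilon_{s'})\big(e(t^*)-e(s'+k)\big). \tag{17}$$

Averaging over $s'$ shows that $\epsilon_{s'}^2=O_P(\Sigma/n)$ and $e(s'+k)^2=O_P(\|\mathbf e_0\|^2/n)$. Also $e(t^*)=\epsilon_{t^*}-\bar\epsilon$, where $\bar\epsilon^2\le\|\boldsymbol\epsilon\|^2/n$. On $\mathcal E$, outside an event of vanishing probability, (16) thus shows that (17) has modulus at least

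$$\tfrac12\sqrt{Y_0Y_1}\ge\tfrac{\delta_1}4\sqrt\Sigma\,\|\mathbf e_0\| .$$

Consequently the statistic

$$Z=\max_{1\le k<2\nu}\frac{|\langle\mathbf e_0,\mathbf e_k\rangle|}{\sqrt\Sigma\,\|\mathbf e_0\|}$$

is at least $\delta_1/8$ either before or after the exchange. Its law is the same in both cases, so $\mathrm P(Z\ge\delta_1/8)\ge\delta_2^3/6-o(1)$.

Finally, (6) with $t_0=-2\nu$ gives $\max_{k<2\nu+q}w_k\le\Psi\sqrt\Sigma+O_P(1)$, and $\Sigma\to\infty$. Since $2\nu+q\le p$ for large $n$, (15) yields $M_n\ge(1-\beta)Z/3$ w.h.p. □

### A.4 Completion of the proof

*Proof of Theorem 2.* By Lemma 3, the hypotheses of Lemma 2 hold.

(i) Lemma 5 gives $\hat\lambda_n^3=O_P(\Delta_n)$, so $\hat\lambda_n\to0$. As $\xi\log(e/\xi)\le C\xi^{4/5}$, the same lemma gives

$$M_n=O_P\big(\min\{p/n,\xi\}^{2/5}\big)=O_P(\hat\lambda_n^{6/5})=o_P(\hat\lambda_n).$$

The function $y\log(e/y)$ is increasing and concave on $(0,1]$, so $\mathrm E[\xi\log(e/\xi)]\le16\eta_n\log(e/\eta_n)$. Hence $M_n=o_P(\lambda_n)$ for the stated deterministic penalties as well. In both cases Lemma 2(a) applies.

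(ii) Take $\kappa=\kappa_0/(3\sqrt q)$, with $\kappa_0$ from Lemma 7. If $\phi_q<\kappa(1-\beta)^2$, Lemma 2(b) shows that $\mathcal R_n\cap\{M_n\ge\kappa_0(1-\beta)\}$ has vanishing probability. Lemma 7 gives the claim.

(iii) Work along a subsequence with $p\ge\delta n$, $0<\delta\le1$, and define $\nu$ and $\Sigma$ as in Case 2 above. Choose $\zeta_n$ with $n\mathrm P(|\epsilon_0|>\zeta_n)\to1$. Karamata's theorem gives $\mathrm E\epsilon_0^21\{|\epsilon_0|\le y\}\sim\frac{\alpha}{2-\alpha}y^2\mathrm P(|\epsilon_0|>y)$, so truncation shows that $\Sigma=O_P(\zeta_n^2)$.

Fix a large $K>1$. For $1\le t\le\nu$ and $1-\nu\le s\le-\nu/2$, consider the event that

$$K\zeta_n<|\epsilon_t|\le2K\zeta_n,\qquad K^2\zeta_n<|\epsilon_s|\le2K^2\zeta_n,\qquad \Sigma-\epsilon_t^2-\epsilon_s^2\le K\zeta_n^2 .$$

These events are disjoint, and their number is of order $n^2$. By independence and regular variation, each has probability at least a positive constant times $n^{-2}$. Their union therefore has probability bounded away from zero.

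On the event indexed by $(s,t)$, put $k=t-s\le p$ and $\boldsymbol\psi=(\psi_{1-t},\dots,\psi_{n-t})'$. Then $\|\boldsymbol\psi\|\ge1$ and $\|H\boldsymbol\psi-\boldsymbol\psi\|\le\Psi/\sqrt n$. The contribution of $\epsilon_s$ to $\mathbf x_0$ has norm at most $2K^2\zeta_n\sum_{i>\nu/2}\psi_i=o(\zeta_n)$. Thus (6) gives, uniformly over these events,

$$\|\mathbf x_0-\epsilon_t\boldsymbol\psi\|\le\Psi\sqrt K\zeta_n+o_P(\zeta_n),\qquad \|\mathbf x_k-\epsilon_s\boldsymbol\psi\|\le3\Psi K\zeta_n+o_P(\zeta_n).$$

After normalization, $d_n\le8\Psi/\sqrt K+o_P(1)$ on the union. Choose $K$ so large that also $8\Psi/\sqrt K<(1-\beta)^3$. By Lemma 2(b), the intersection of the union with $\mathcal R_n$ has vanishing probability. □

## B Proof of Corollary 1

Part (a) follows from (3), and (e) follows from (a) and Theorem 2(i) and (iii).

(b) Since $\ell(yn)=ny\log(e/y)$, we have $m=o(n)$ if and only if $\log p=o(n)$. With finite variance, Lemma 6 gives sufficiency. If $\log p\ne o(n)$, then along a subsequence $p/n\to\infty$ while $\eta_n\ge m/n$ stays away from zero.

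Suppose that the variance is infinite. For fixed $y\in(0,1)$, choose $K$ with $\mathrm P(|\epsilon_0|>K)<y/2$. Then w.h.p.

$$1-\mathrm{sh}_{\lceil yn\rceil}(\boldsymbol\epsilon)\le nK^2/\|\boldsymbol\epsilon\|^2\to0 .$$

Lemma 6 and a diagonal argument give integers $1\le k_n=o(n)$ with $\mathrm E\,\mathrm{sh}_{k_n}(\mathbf e_0)\to1$. For $p=\lceil e^{\ell(k_n)}\rceil$ we obtain $\log p=o(n)$, $p\ge n$ and $m\ge k_n$. Thus $\Delta_n\to1$.

(c) In this range $m$ is bounded, so $\Delta_n\to0$ is equivalent to $\mathrm{sh}_1(\mathbf e_0)\to0$. With finite variance, both properties in (c) hold. With infinite variance, Lemma 6 lets us replace $\mathbf e_0$ by $\boldsymbol\epsilon$.

O'Brien (1980) showed that for i.i.d. non-negative $Y_t$, the ratio $\max_{t\le n}Y_t/\sum_{t\le n}Y_t$ tends to zero in probability if and only if $\mathrm E\,Y_11\{Y_1\le y\}$ is slowly varying. For $Y_t=\epsilon_t^2$, this is the classical criterion for the domain of attraction of the normal law.

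(d) We have $\mathrm E\epsilon_0^21\{\epsilon_0^2\le y\}\sim C\log y$ and $\mathrm E\epsilon_0^41\{\epsilon_0^2\le y\}=O(y)$. Fix $\theta\in(0,1)$. For $y=n^{1-\theta}$ and for $y=n\log n$, Chebyshev's inequality gives

$$\frac{\sum_{t\le n}\epsilon_t^21\{\epsilon_t^2\le y\}}{Cn\log y}\to1 .$$

W.h.p. no square exceeds $n\log n$, and the number of squares exceeding $n^{1-\theta}$ is $(C+o_P(1))n^\theta$. These largest squares therefore carry a share tending to $\theta$. By monotonicity and Lemma 6, $\eta_n\to0$ if and only if $\log m=o(\log n)$.

We always have $m-1\le\log p$, and $\log p\le m\log(en)$ when $m<n$. The last condition is thus equivalent to $\log(1+\log p)=o(\log n)$. If it fails, there is a subsequence along which $\eta_n$ stays away from zero and $p/n\to\infty$. □

## C Proof of Theorem 3

Let $\sigma^2=\mathrm E\epsilon_0^2$ and let $(\mathcal F_t)$ be the filtration of the innovations. The ergodic theorem gives (7) and $\|\mathbf e_0\|^2/n\to\sigma^2$. By Lemma 2(a), it suffices to prove $M_n\to0$.

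For $K>0$, put

$$\epsilon_t'=\epsilon_t1\{|\epsilon_t|\le K\}-\mathrm E\big(\epsilon_t1\{|\epsilon_t|\le K\}\mid\mathcal F_{t-1}\big).$$

These are martingale differences bounded by $2K$. By the ergodic theorem, $n^{-1}\sum_{t=1}^n(\epsilon_t-\epsilon'_t)^2$ converges to a limit that is at most $\mathrm E\epsilon_0^21\{|\epsilon_0|>K\}$.

For $k\ge n$, the centered unit vector $v=\mathbf x_k/w_k$ is $\mathcal F_0$-measurable, and $\langle\mathbf e_0,v\rangle=\sum_t\epsilon_tv_t$. Azuma's inequality gives, for $y>0$,

$$\mathrm P\Big(\Big|\sum_t\epsilon'_tv_t\Big|>y\sqrt n\Big)\le2e^{-y^2n/(8K^2)} .$$

Take a union bound over the $p=e^{o(n)}$ lags, and bound the contribution of $\epsilon_t-\epsilon_t'$ by Cauchy–Schwarz. Letting $K\to\infty$ after $n\to\infty$ shows that the correlations at these lags vanish uniformly.

For $k<n$, apply the ergodic theorem in both directions of time. For any integrable function $f_t$ of the shifted process, it shows that $n^{-1}\sum_{t=1-k}^{n-k}f_t\to\mathrm Ef_0$ uniformly in $0\le k<n$. In particular, the window means of $x_t$ tend to zero and $w_k^2/n\to\sigma^2\gamma(0)$, uniformly in $k$.

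In $n^{-1}\sum_t\epsilon_tx_{t-k}$, replace $\epsilon_t$ by $\epsilon'_t$ and $x_{t-k}$ by $x_{t-k}1\{|x_{t-k}|\le K\}$. By Cauchy–Schwarz and the uniform convergence just noted, the maximal error vanishes as $n\to\infty$ and then $K\to\infty$. The truncated average exceeds $y$ in modulus with probability at most $2e^{-y^2n/(8K^4)}$, again by Azuma's inequality. A union bound over $1\le k<n$ gives $M_n\to0$.

This proves consistency for each constant $\lambda\in(0,\lambda_0]$. A diagonal argument then gives a sequence $\lambda_n\to0$. □
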